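\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ver}{\mathrm{Ver}}

\title{Approximate Equilibrium and the Cost of Complementarity in Social Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coordination games in which groups of at most $r$ players are rewarded for agreeing on a strategy. When rewards are shared equally a pure Nash equilibrium exists, and we ask how closely it can be approximated in polynomial time. Under a complexity assumption, the best achievable factor is $\Theta(r)$. For every $\alpha>r$, we turn any outcome into an $\alpha$-approximate equilibrium in polynomial time, losing an arbitrarily small fraction of its welfare. For $\alpha<r$, an equilibrium this good need not exist. Conversely, for every fixed $r\ge100$, no polynomial-time algorithm finds an $(r/100)$-approximate equilibrium, whatever its welfare, unless Sink-of-Verifiable-Line can be solved in quasi-polynomial time. For the pairwise games of Anshelevich and Sekar with equal sharing, our algorithm works for every $\alpha>3/2$, which goes below their golden-ratio guarantee. It keeps a fraction arbitrarily close to $\min\{1,\alpha/2\}$ of the welfare, and this is best possible.
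\end{abstract}

\section{Introduction}
A standard, a platform or a joint project often pays off only when a whole group commits to it. A planner who recommends an outcome in such a setting must also keep the agents from leaving it. Anshelevich and Sekar~\cite{AS} measure the incentive this takes by approximate stability. An outcome is an \emph{$\alpha$-approximate equilibrium} if no player can multiply her utility by more than $\alpha$ by changing her strategy. A bonus or a switching cost of $\alpha-1$ times her utility then holds her in place.

When rewards are split equally these games have a potential function, so it may seem that no incentive is needed. The planner still faces two obstacles.
\begin{enumerate}
\item \textbf{Cascades.} A move by a player with tiny stakes can unsettle a player with slightly larger stakes, and so on through exponentially growing rewards. The potential gives no polynomial bound on how long this goes on. To our knowledge, no efficient algorithm was known whose stability factor depends only on the size of the groups.
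\item \textbf{Loss of welfare.} For pairwise relationships, the algorithm of~\cite{AS} reaches the golden ratio $\phi\approx1.618$. It starts with everyone on one strategy, however, and cannot make use of a good outcome that the planner already has.
\end{enumerate}
We show that an incentive linear in the group size overcomes both obstacles, and that, under a complexity assumption, the first obstacle alone requires it.

\subsubsection*{The Model}
There are finitely many players, strategies $1,\dots,m$, and an explicitly listed set $E$ of hyperedges. A hyperedge $e$ has a nonempty set $N_e$ of players and a strategy called its \emph{anchor}. It is \emph{active} in an outcome $s$ if all its players choose its anchor, and it then pays a rational amount $a_{ie}>0$ to each $i\in N_e$. Thus
$$u_i(s)=\sum_{e\text{ active},\ i\in N_e}a_{ie},\qquad u(s)=\sum_iu_i(s),$$
and $OPT$ is the maximum of the welfare $u(s)$. A hyperedge with one player is an intrinsic preference. A reward for agreeing on an arbitrary strategy is written as $m$ hyperedges. These are the Hypergraph Social Coordination Games of~\cite[Section 6.1]{AS}, with positive shares.

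The \emph{rank} is $r=\max_e|N_e|$, and the \emph{imbalance} is $\gamma=\max_{e,i,j}a_{ie}/a_{je}$. The game is \emph{symmetric} if $\gamma=1$. It is \emph{pairwise} if $r\le2$ and what two players receive for agreeing does not depend on the strategy. Pairwise games are the main model of~\cite{AS}.

\subsection{Our Contributions}
Our first result stabilizes any given outcome $s^0$, for any $\varepsilon>0$.
\begin{itemize}
\item (Theorem~\ref{thm:alg}) For $\alpha>r\gamma$, we compute in polynomial time an $\alpha$-approximate equilibrium of welfare at least $(1-\varepsilon)u(s^0)$. In pairwise games $\alpha>3\gamma/2$ suffices, with welfare at least $(\min\{1,\frac{\alpha}{1+\gamma}\}-\varepsilon)u(s^0)$.
\end{itemize}
For symmetric games, $r$ is exactly the threshold at which stability becomes compatible with full welfare. The pairwise welfare factor is also optimal throughout its range (Proposition~\ref{prop:tight}). Table~\ref{tab} shows the resulting guarantees against $OPT$.

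Our second result says that giving up on welfare saves at most a constant factor in incentives.
\begin{itemize}
\item (Theorem~\ref{thm:hard}) For each fixed $r\ge100$, Sink-of-Verifiable-Line reduces in quasi-polynomial time to finding an $(r/100)$-approximate equilibrium of a symmetric game of rank $r$.
\end{itemize}
So unless that problem has a quasi-polynomial algorithm, the best stability factor achievable in polynomial time lies between $r/100$ and $r$, although exact equilibria exist.

Anshelevich and Sekar asked whether the stability factor can be sublinear in the degree of complementarity. Our theorems answer the computational form of this question, conditionally, when that degree is the rank. They posed it for a different, multiplicative measure, which we do not treat. We also leave open the exact constant, PLS-hardness, and any lower bound on the computable factor in pairwise games.

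\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
 & $\alpha=1.51$ & $\alpha=\phi$ & $\alpha=2$\\ \hline
Algorithm of~\cite{AS} & none & $0.35$ & $0.5$\\
Corollary~\ref{cor} & $0.64$ & $0.69$ & $0.85$
\end{tabular}
\caption{Fraction of $OPT$ guaranteed in polynomial time for symmetric pairwise games with arbitrarily many strategies.}
\label{tab}
\end{table}

\subsection{Related Work}
Processing payoffs in phases of decreasing scale is the standard way to compute approximate equilibria in cut, constraint satisfaction and congestion games~\cite{BCK,CFG,CFGS}. The analyses rely on equilibria having comparable potentials. Rahn and Sch\"afer~\cite{RS} point out that this fails already for coordination games on graphs with restricted strategy sets. Corollary~\ref{cor} gives a factor $2+\varepsilon$ for those games.

Closest to our algorithm is that of Caragiannis and Jiang~\cite{CJ}, who combine phases with simultaneous moves by many players in cut games. Fanelli~\cite{Fan} uses moves by small groups. Our expansion moves, and the counting argument behind the factor $r$, come from Boykov, Veksler and Zabih~\cite{BVZ}. Overpricing the constraints that are currently satisfied is reminiscent of certified algorithms~\cite{MM}.

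\textbf{Hardness of approximate stability.} Skopalik and V\"ocking~\cite{SV} proved approximate equilibria PLS-hard in congestion games with very steep costs. Such penalties are not available when players can only help one another. Sink-of-Verifiable-Line underlies the cryptographic hardness of PPAD and CLS~\cite{BPR,HY}. Our reduction uses several known tools: circuits with decreasing weights~\cite{SY}, arithmetization~\cite{BFL}, low-degree testing~\cite{HKSS}, and a variant of Feige's partition systems~\cite{Fei}. Its main new part is a chain of players that carries a proof from small stakes to large ones and cannot be blocked (Lemma~\ref{lem:chain}).

\section{Preliminaries and Warm-up Results}
We first record what no algorithm can improve.

\begin{proposition}\label{prop:tight}
Let $\alpha\ge1$ and $\delta>0$. There is a symmetric game of rank $r$ in which every $\alpha$-approximate equilibrium has welfare at most $(\frac\alpha r+\delta)OPT$. There is a pairwise game of imbalance $\gamma$ in which every one has welfare at most $(\frac{\alpha}{1+\gamma}+\delta)OPT$.
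\end{proposition}
\begin{proof}
Let one hyperedge anchored at $1$ pay each of $r$ players a unit, and give one of them a preference $\alpha+\delta$ for strategy $2$. She must choose $2$, so the welfare is $\alpha+\delta$, while $OPT\ge r$.

For the second claim take a star with $n$ leaves, where each edge pays $1$ to the leaf and $\gamma$ to the center. Leaf $i$ has preference $\alpha+\delta$ for strategy $i$ and must choose it. The welfare is at most $n(\alpha+\delta)+1+\gamma$, while $OPT\ge n(1+\gamma)$. Take $n\ge2/\delta$.
\end{proof}

Write $g_e=\max_ia_{ie}$, $a_e=\min_ia_{ie}$ and $w_e=\sum_ia_{ie}$. We call $g_e$ the \emph{weight} of $e$ and write $g(D)$ for the total weight of a set $D$. Let $\Phi(s)$ be the weight of the hyperedges active in $s$. Put $\kappa=3/2$ for pairwise games and $\kappa=r$ otherwise.

\subsubsection*{Two Kinds of Group Move}
In an \emph{expansion}, a set $X$ of players switches to one strategy $k$. Its \emph{credit} is the weight of the hyperedges that become active. In a \emph{dispersal}, a set $X$ of players who all use one strategy $k$ leave it, each for a destination of her own. Its credit counts only the newly active hyperedges with exactly one player in $X$.

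\begin{lemma}\label{lem:cut}
Given prices in $[0,\infty]$ on the hyperedges, we can find in polynomial time a move of maximum \emph{surplus}, that is, credit minus the total price of the hyperedges it deactivates.
\end{lemma}
\begin{proof}
Fix $k$. For an expansion, select inactive hyperedges anchored at $k$ and move their players. Selecting $e$ earns $g_e$ and requires paying for every active hyperedge with another anchor that meets $e$. For a dispersal, select players who use $k$. Each earns the credit of her best destination, which does not depend on who else is selected, and requires paying for her active hyperedges. In both cases a hyperedge is paid for once. This is a maximum-weight closure problem, solved by a minimum cut~\cite{Pic}.
\end{proof}

If no move helps, then no change of outcome can gain much more than it destroys.

\begin{lemma}\label{lem:local}
Let $D$ be the set of hyperedges active in $s$ but not in $s'$. Suppose that every move from $s$ that deactivates only hyperedges of $D$ has surplus at most $\delta$ at the prices $g_e$. Then
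$$\Phi(s')-\Phi(s)\le(\kappa-1)g(D)+2m\delta.$$
\end{lemma}
\begin{proof}
Let $Y=\{i:s_i\ne s'_i\}$. A move by players of $Y$ deactivates only hyperedges of $D$. For each $k$, consider the expansion of $\{i\in Y:s'_i=k\}$ to $k$. Every hyperedge active in $s'$ but not in $s$ is credited in one of these $m$ moves, and every hyperedge of $D$ is deactivated in at most $r$ of them. Summing proves the claim for $\kappa=r$.

Now let the game be pairwise. Let $G_1$ and $L_1$ be the weight gained and lost from $s$ to $s'$ on hyperedges with exactly one player in $Y$. Among the pairs inside $Y$, let $G_2$, $L_2$ and $C$ be the weight of those that agree only in $s'$, only in $s$, and in both. Then $g(D)=L_1+L_2+C$, and
\begin{align*}
G_1+G_2+C&\le L_1+2L_2+C+m\delta,\\
G_1&\le L_1+L_2+C+m\delta,\\
G_2&\le L_1+\delta.
\end{align*}
The first line sums the expansions above. The second sums, over $k$, the dispersals that send $\{i\in Y:s_i=k\}$ to their strategies in $s'$. The third is the expansion of all of $Y$ to strategy $1$, after which every pair inside $Y$ agrees. Adding the three lines and halving gives $G_1+G_2-L_1-L_2\le\frac12g(D)+2m\delta$.
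\end{proof}

\section{Approximate Equilibrium with High Welfare}
Fix $\alpha>\kappa\gamma$. Take $\varepsilon\in(0,1]$ so small that $\beta=\alpha/(1+\varepsilon)$ is at least $(1+\varepsilon)\kappa\gamma$, and set
$$P=\frac{\kappa|E|+2m}{\varepsilon},\qquad R=\frac{10\alpha P}{\varepsilon},\qquad \ell_t=R^{-t}\max_eg_e.$$
In phase $t$ the price of a hyperedge is
$$p_t(e)=\begin{cases}g_e&\text{if }g_e\le\ell_t,\\ \beta a_e&\text{if }\ell_t<g_e\le\ell_{t-1},\\ \infty&\text{if }g_e>\ell_{t-1}.\end{cases}$$
Note that $\beta a_e\ge(\kappa+\varepsilon)g_e$. So light hyperedges are traded at face value, the next band only at a large profit, and heavier ones not at all.

\begin{quote}
\textbf{Algorithm.} Start from $s^0$. For $t=1,2,\dots$, make a move of surplus at least $\ell_{t+1}$ at the prices $p_t$ for as long as one exists, and call the resulting outcome $s^t$. Stop after the first phase with $\ell_t<\min_eg_e$, and return the current outcome $s$.
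\end{quote}

The first lemma shows that each phase prevents cascades in the next one.

\begin{lemma}\label{lem:cascade}
Each phase makes polynomially many moves. For every $t\ge1$, the hyperedges active in $s^t$ but not in $s$ have total weight at most $2P\ell_{t+1}$.
\end{lemma}
\begin{proof}
A move in phase $t$ raises $\Phi$ by at least $\ell_{t+1}$, so phase $1$ has at most $|E|R^2$ moves. Let $t\ge2$, and let $D$ be the set of hyperedges active in $s^{t-1}$ but not in $s^t$. Each of them has weight at most $\ell_{t-1}$, so it was priced at face value in phase $t-1$. Since that phase ended, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:up}
\Phi(s^t)-\Phi(s^{t-1})\le(\kappa-1)g(D)+2m\ell_t.
\end{equation}
On the other hand, each move in phase $t$ raises $\Phi$ by at least the sum of $p_t(e)-g_e$ over the hyperedges it deactivates. The hyperedges of weight at most $\ell_t$ weigh at most $|E|\ell_t$ together. Hence
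$$\Phi(s^t)-\Phi(s^{t-1})\ge(\kappa+\varepsilon-1)\bigl(g(D)-|E|\ell_t\bigr).$$
The two bounds imply $g(D)\le P\ell_t$. By~\eqref{eq:up}, the phase has at most $(\kappa P+2m)R$ moves. Summing the bound on $g(D)$ over all phases after a given one proves the second claim.
\end{proof}

\begin{lemma}\label{lem:stable}
The returned outcome $s$ is an $\alpha$-approximate equilibrium.
\end{lemma}
\begin{proof}
Suppose that $i$ gets more than $\alpha u_i(s)$ by switching to $k$. Let $H$ be the set of hyperedges that would then pay her, so that $G=g(H)>\alpha u_i(s)$. Let $t\ge1$ be the first phase with $\ell_t<G$. Every hyperedge of weight at most $G$ has a finite price in this phase, and this price is at most $\beta a_e$. Let $\Lambda$ be the weight of the hyperedges active in $s^t$ but not in $s$. By Lemma~\ref{lem:cascade}, $\Lambda\le2P\ell_{t+1}<G$.

From $s^t$, expand all players of the hyperedges in $H$ to $k$. No hyperedge of $H$ is active in $s$, so the credit is at least $G-\Lambda$. Consider the hyperedges that this move deactivates. Those that are inactive in $s$ cost at most $\beta\Lambda$ together. One that is active in $s$ contains a moved player who does not use $k$ in $s$, and this player can only be $i$. Its weight is therefore at most $\gamma u_i(s)<G$, and its price is at most $\beta a_{ie}$. Since phase $t$ ended,
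$$G-\Lambda<\beta u_i(s)+\beta\Lambda+\ell_{t+1}.$$
But $(1+\beta)\Lambda+\ell_{t+1}\le5\alpha PG/R=\varepsilon G/2$. Hence $G<(1+\varepsilon)\beta u_i(s)=\alpha u_i(s)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $\alpha>r\gamma$, or let the game be pairwise and $\alpha>3\gamma/2$. Given an outcome $s^0$ and $\varepsilon>0$, we can compute an $\alpha$-approximate equilibrium $s$ with
$$u(s)\ge\Bigl(\min\Bigl\{1,\frac{\alpha}{1+(r-1)\gamma}\Bigr\}-\varepsilon\Bigr)u(s^0),$$
in time polynomial in the input length, $\alpha$, $1/\varepsilon$ and $1/(\alpha-\kappa\gamma)$. For $\alpha>r\gamma$ the minimum equals $1$.
\end{theorem}
\begin{proof}
The number of phases is polynomial in the input length, so only the welfare remains to be bounded. We may assume $u(s^0)\ge\ell_0$, since otherwise activating a heaviest hyperedge gives a better starting outcome.

Let $\Omega$ be the sum of $\omega_e=\min\{w_e,p_1(e)\}$ over the active hyperedges. Since $g_e\le\omega_e\le p_1(e)$, every move of phase $1$ raises $\Omega$. Since $\omega_e\le\beta g_e$, the later phases lower it by at most $2\beta P\ell_2$. Put $\rho=\min\{1,\beta/(1+(r-1)\gamma)\}$, so that $\rho w_e\le\min\{w_e,\beta a_e\}$. Then $\rho w_e\le\omega_e$ if $g_e>\ell_1$, and $\rho w_e\le\beta\ell_1$ otherwise. Therefore
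$$u(s)\ge\Omega(s)\ge\rho u(s^0)-\beta|E|\ell_1-2\beta P\ell_2\ge\rho u(s^0)-\varepsilon\ell_0.$$
The number $\rho$ is within $\varepsilon$ of the minimum in the statement, so running the algorithm with $\varepsilon/2$ completes the proof.
\end{proof}

\textbf{Discussion.} The planner can now optimize welfare by any method and stabilize afterwards.

\begin{corollary}\label{cor}
For fixed $\alpha$ and $\varepsilon>0$, an $\alpha$-approximate equilibrium can be computed in polynomial time in each of the following cases.
\begin{enumerate}
\item Symmetric pairwise games, for $\alpha>3/2$, with welfare at least $(0.8535\min\{1,\alpha/2\}-\varepsilon)OPT$.
\item Games with the Correlated Coordination Condition of~\cite{AS}, namely $a_{ie}=w_e\gamma_i/\sum_{j\in N_e}\gamma_j$ for positive player weights $\gamma_i$. Here $\alpha>r$, or $\alpha>3/2$ if the game is pairwise, whatever the imbalance.
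\item Symmetric pairwise games in which each player may use only her own list of strategies~\cite{RS}, for $\alpha>2$, with a $1-\varepsilon$ fraction of the welfare of any given outcome.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first case, start from the $0.8535$-approximation of~\cite{LRS}, as adapted in~\cite[Section 2]{AS}. For the second, dividing $u_i$ by $\gamma_i$ makes the game symmetric and preserves approximate equilibria. For the third, keep only the hyperedges whose anchor is allowed to all their players, take $\kappa=2$, and use only expansions. The expansions of Lemma~\ref{lem:cut} never take a player off her list.
\end{proof}

\section{The Hardness of Coordination with Complementarities}
An instance of \emph{Sink-of-Verifiable-Line} (SVL) of size $n$ consists of circuits $S$ and $\Ver$ and a string $z_0$. It is promised that, for some $L<2^n$, we have $\Ver(z,\tau)=1$ exactly when $\tau\le L$ and $z=S^\tau(z_0)$. The task is to find $S^L(z_0)$. Usually $L$ is part of the input~\cite{BPR}, but our reduction does not need it. It therefore also covers the promise version of Unique End of Potential Line, after each step is subdivided so that the potential grows by one. That problem includes P-matrix linear complementarity and unique sink orientations~\cite{FGMS}.

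Throughout this section $r\ge100$ is fixed, and
$$\alpha=r/100,\qquad q=r-1,\qquad \eta=1/(100r^2).$$
Players with large stakes can easily dictate to players with small stakes. The difficulty is to pass information the other way. We begin with a set system in which the sets of a correct proof fit together perfectly, while all other admissible sets collide. Its indices, called \emph{colors}, will be strategies.

\begin{lemma}\label{lem:sets}
For all large $h$ we can construct, in time $2^{\poly(h)}$, sets $U$ and $V$ and a family of sets $A_c\subseteq U$ of size at most $K=|U|/|V|$. Each color $c$ names one of $2^h$ Boolean variables and a value for it. Each 3CNF formula $\psi$ on these variables \emph{enables} some colors. Each satisfying assignment determines enabled colors $c_v$, $v\in V$, called \emph{true}.
\begin{enumerate}
\item[(a)] The sets $A_{c_v}$ partition $U$. Each variable is named by a $2^{-h}$ fraction of the true colors, always with its assigned value. Whether a color is enabled can be decided from $\psi$, and whether it is true from $\psi$ and the assignment, in time $2^{O(h)}$.
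\end{enumerate}
Suppose that $\psi$ has exactly one satisfying assignment, and call the other enabled colors \emph{false}. If $A$ is the union of the sets of $\lambda|V|$ false colors, with $\lambda\le1$, then
\begin{enumerate}
\item[(b)] $|A|\le(\lambda-\lambda^2/6+\eta^2)|U|$;
\item[(c)] $|A\cap A_{c_v}|\le(\lambda+\eta)K$ for all but a fraction $\zeta=2^{-h^2}$ of the $v\in V$.
\end{enumerate}
\end{lemma}
\emph{(Proof Sketch)} A color is a local view of a low-degree encoding of the assignment. Views that agree at a point get disjoint sets there, and views that disagree get independent sets. By the low-degree test, false views rarely agree. The full proof is in the appendix. $\blacksquare$

\subsection{Carrying a Proof to Larger Stakes}
A \emph{chain} of length $T>2q$ has a player $(x,t)$ for each $x\in U$ and each \emph{layer} $t\in\{1,\dots,T\}$. It also has one player for each color, the color's \emph{controller}. A \emph{window} is a set of $q$ consecutive layers. For every color $c$, window $\{t,\dots,t+q-1\}$ and $x_0,\dots,x_{q-1}\in A_c$, there is a hyperedge anchored at $c$ on the players $(x_j,t+j)$ and the controller of $c$. It pays $(1+\eta)^t/K^{q-1}$ to each of its $r$ members.

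Let $d_t(c)=|\{x\in A_c:(x,t)\text{ plays }c\}|/K$, with $d_t(c)=0$ for $t>T$. If $x\in A_c$ and the controller of $c$ plays $c$, the chain pays $(x,t)$
\begin{equation}\label{eq:pay}
\sum_{\text{windows }W\ni t}(1+\eta)^{\min W}\prod_{t'\in W\setminus\{t\}}d_{t'}(c)
\end{equation}
for playing $c$. Otherwise it pays her nothing for $c$. Call $(x,t)$ \emph{correct} if she plays the true color whose set contains $x$.

Think of the correct players as a front advancing through the layers. Behind the front, the true color pays through many windows. The lowest players of a false color are paid through only one. False colors could stop the front by occupying a large part of it, but then they collide and lose even that one window.

\begin{lemma}\label{lem:chain}
Let $T\le2^{O(h)}$ with $h$ large, and let $\psi$ have exactly one satisfying assignment. Consider an $\alpha$-approximate equilibrium of a game containing the chain, and suppose that
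\begin{enumerate}
\item the controller of $c$ plays $c$ exactly when $\psi$ enables $c$;
\item all players in layers $1,\dots,q$ are correct;
\item a player in a layer $t>q$ can earn at most $\eta(1+\eta)^t$ outside the chain.
\end{enumerate}
Then fewer than $2^{-h-1}|U|$ players in layer $T-q$ are incorrect.
\end{lemma}
\begin{proof}
We show by induction on $b=q,\dots,T$ that there is a set $B\subseteq V$ with $|B|\le bq\zeta|V|$ such that
\begin{equation}\label{eq:inv}
\sum_{t\in W}\bigl(1-d_t(c_v)\bigr)\le\tfrac14\qquad\text{for all }v\notin B\text{ and all windows }W\text{ with }\max W\le b.
\end{equation}
For $b=q$ take $B=\emptyset$. Let $b>q$, and let $B$ be the set for $b-1$. Call $(x,t)$ \emph{good} if $x\in A_{c_v}$ with $v\notin B$. We measure the utility of a player in layer $t$ in units of $(1+\eta)^t$. The coefficients in~\eqref{eq:pay} then lie in $[0.9,1]$.

\emph{What the true color offers.} Put $j(t)=\min\{q,\max\{1,b-t\}\}$. For a good player in a layer $t\in(q,b]$, at least $j(t)$ of the products in~\eqref{eq:pay} for her true color are at least $3/4$. For $t<b$, use the windows containing $t$ that end by $b-1$. For $t=b$, use the window ending at $b$, whose other layers lie in the window ending at $b-1$. Her utility in the equilibrium is therefore at least $2j(t)/(3\alpha)$. This exceeds $\eta$, so if she is incorrect she plays a false color whose set contains her.

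\emph{What a false color must offer.} Call a false color \emph{exceptional} if, in some layer, it is played by at least $\eta K$ players who are not good. There are at most $T|B|/\eta\le\eta|V|$ exceptional colors. Let $c$ be a non-exceptional false color played by a good player in a layer up to $b$, and let $t=t(c)>q$ be the first such layer. Then $d_{t-1}(c)<\eta$. Every window containing $t$ either starts at $t$ or contains $t-1$. So that player's utility is at most $\prod_{t'=t+1}^{t+q-1}d_{t'}(c)+q\eta$. As $q\eta\le1/(6\alpha)$,
\begin{equation}\label{eq:strong}
\prod_{t'=t+1}^{t+q-1}d_{t'}(c)\ge\frac{j(t)}{2\alpha}.
\end{equation}
In particular $j(t)\le2\alpha<q$, and so
\begin{equation}\label{eq:late}
t(c)\ge b-2\alpha.
\end{equation}
Let $q'=q-1-\lfloor2\alpha\rfloor\ge0.96r$. By~\eqref{eq:late}, the product in~\eqref{eq:strong} includes the layers $b+1,\dots,b+q'$, whichever $c$ we took. Using $d\le e^{d-1}$, we get
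\begin{equation}\label{eq:def}
\sum_{t'=b+1}^{b+q'}\bigl(1-d_{t'}(c)\bigr)\le\ln\frac{2\alpha}{j(t(c))}.
\end{equation}

\emph{Few false colors can offer this much.} Fix $t\le b$ and let $\mu_t=\max\{0,\ln(2\alpha/j(t))\}$. Take any $\lambda|V|$ non-exceptional false colors with $t(c)\le t$, where $2\eta\le\lambda\le1$. Since $j$ is non-increasing, the right side of~\eqref{eq:def} is at most $\mu_t$ for each of them. A player plays only one color, so by Lemma~\ref{lem:sets}(b) the average of $1-d_{t'}(c)$ over these colors is at least $\lambda/6-\eta^2/\lambda$ in every layer $t'$. Averaging~\eqref{eq:def} gives
$$\lambda\le6\mu_t/q'+3\eta.$$
The right side is below $1/2$. Hence it bounds the number of all such colors, divided by $|V|$.

\emph{Closing the induction.} For each $t\in(b-q,b]$, apply Lemma~\ref{lem:sets}(c) to these colors together with the exceptional ones, and add the indices $v$ for which it fails to $B$. This adds at most $q\zeta|V|$ indices. Every remaining $v$ has $1-d_t(c_v)\le6\mu_t/q'+5\eta$. With $J=\lfloor2\alpha\rfloor$,
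$$\sum_t\mu_t\le\ln(2\alpha)+\ln\frac{(2\alpha)^J}{J!}\le3\alpha.$$
The sum in~\eqref{eq:inv} for the window ending at $b$ is thus at most $18\alpha/q'+5q\eta<1/4$.

Finally, consider the step $b=T$. By~\eqref{eq:late}, an incorrect player in layer $T-q$ is either not good or lies in the set of an exceptional color. There are at most $(1+T/\eta)Tq\zeta|U|<2^{-h-1}|U|$ such players.
\end{proof}

\subsection{The Reduction}
\textbf{Circuits.} A \emph{gate} $(c\,|\,c')$ is a player who watches one or two other players. Let $X\ge1$ bound what she can earn from all hyperedges other than the following two. She has a preference $2rX$ for $c'$. She also forms a hyperedge anchored at $c\ne c'$ with the watched players, which pays $4r^2X$ to each member.

In an $\alpha$-approximate equilibrium she plays $c$ if all the watched players do, since any other strategy pays at most $3rX$. Otherwise she plays $c'$, since any other strategy pays at most $X$.

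Add three strategies $0,1,2$ to the colors. On inputs in $\{0,1\}$, a gate $(1|0)$ watching two players computes AND, and the sequence $(1|2),(2|0),(0|1)$ computes NOT. The sequence $(c|0),(0|1)$ tests whether a player plays the color $c$. The gate $(0|c)$ plays $c$ exactly when its input bit is $1$. A constant is a gate with only the preference. So any circuit can be built, with payoffs chosen from the outputs back to the inputs.

\begin{theorem}\label{thm:hard}
For every fixed $r\ge100$, SVL reduces in time $2^{\poly(\log n)}$ to computing an $(r/100)$-approximate equilibrium of a symmetric game of rank $r$. Hence the latter problem has no polynomial or quasi-polynomial algorithm unless SVL has a quasi-polynomial algorithm.
\end{theorem}
\begin{proof}
Let $\psi_\tau$ be the usual 3CNF encoding of $\Ver(\cdot,\tau)=1$. It has a variable for every wire, and we pad it to $2^h$ variables with variables forced to $0$, where $h=\Theta(\log n)$. For $\tau\le L$ it has exactly one satisfying assignment, which contains $S^\tau(z_0)$.

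The game performs a binary search in stages $i=1,\dots,n$, starting from $(\tau_0,z_0)$ with $\tau_0=0$. Stage $i$ has its own chain and two circuits.
\begin{itemize}
\item The first circuit computes the target $\tau_i^*=\tau_{i-1}+2^{n-i}$. Its output gates are the controllers of the chain, and the controller of $c$ plays $c$ exactly when $\psi_{\tau_i^*}$ enables $c$.
\item The second circuit watches layer $T_i-q$, where $T_i$ is the length of the chain. For each variable it takes the majority value among the players whose color names that variable, and it reads off a string $z$. If $\Ver(z,\tau_i^*)=1$, the stage \emph{succeeds} and outputs $(\tau_i,z_i)=(\tau_i^*,z)$. Otherwise it outputs $(\tau_{i-1},z_{i-1})$.
\end{itemize}
A final circuit computes $S(z_n)$ and the wire values of $\Ver(S(z_n),\tau_n+1)$. It has an output gate for each color $c$. This gate plays $c$ exactly when those values satisfy $\psi_{\tau_n+1}$ and $c$ is true for them. For every chain, every $t\le q$ and every $x\in A_c$, this gate and $(x,t)$ form a hyperedge anchored at $c$ that pays $4r^2$ to both.

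\emph{Size.} The payoff $4r^2$ is fixed, so we can choose the gate payoffs backwards, from the final circuit to stage $1$. On reaching chain $i$, take the least $T_i>2q$ for which the watching gates satisfy the third condition of Lemma~\ref{lem:chain}. The chain then determines the bounds $X$ for its controllers.

By Lemma~\ref{lem:sets}(a), each circuit has $2^{\poly(h)}$ gates and depth $\poly(n)$, since the colors can be handled in parallel. Going back through one level of gates multiplies the largest payoff by at most $2^{\poly(h)}$. Going back through chain $i$ multiplies it by at most $T_i2^{\poly(h)}$, and $T_i$ is logarithmic in the payoffs already chosen. Hence every $T_i$ is at most $\poly(n)=2^{O(h)}$. As $q$ is constant, the game can be written down in time $2^{\poly(\log n)}$. It is symmetric and has rank $r$.

\emph{Correctness.} In an $\alpha$-approximate equilibrium every circuit computes correctly, so $\Ver(z_n,\tau_n)=1$. We claim that $\tau_n=L$, so that $z_n$ is the solution.

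Suppose that $\tau_n<L$. Then $\tau_n<2^n-1$, so some stage failed. If $i$ is the last one that failed, then $\tau_i^*=\tau_n+1\le L$. The final circuit thus marks exactly the true colors of $\psi_{\tau_i^*}$. A player in the first $q$ layers of chain $i$ gets at least $4r^2$ from her true color and at most $2r$ from any other strategy, so she is correct. Lemma~\ref{lem:chain} now applies to chain $i$. Each variable is named by the true colors of $2^{-h}|U|$ players in layer $T_i-q$, and fewer than half that many players in the layer are incorrect. Every majority is therefore right, and stage $i$ succeeds. This is a contradiction.
\end{proof}

\appendix
\section{Proofs from Section 4}
We prove Lemma~\ref{lem:sets}. Put $M=3h+3$, $D=6M^2$ and $\delta=M^{-3}$. Let $\F$ be the field with $2^{M^2}$ elements, and let $\Sigma=\F^{M+2}$.

\subsubsection*{The Low-Degree Test}
A \emph{line table} assigns a polynomial of degree at most $D$ to each line in $\F^M$. The test compares the table with a function $f:\F^M\to\F$ at a random point of a random line. We use the following result~\cite[Theorem 1.5]{HKSS}. There is an absolute constant $c_0>0$ such that, whenever $p>p_0>(D/|\F|)^{c_0}$ and the test passes with probability at least $p$, some polynomial of degree at most $D$ agrees with $f$ on at least a fraction $p-p_0$ of the points.

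We need its standard list form. Let $\mathcal L(f)$ be the set of polynomials of degree at most $D$ that agree with $f$ on at least a fraction $\delta/4$ of the points. Two of them agree with each other on at most a fraction $D/|\F|$, so $|\mathcal L(f)|\le8/\delta$ by inclusion--exclusion. Call $x$ \emph{explained} if some member of $\mathcal L(f)$ equals $f$ at $x$. Then for every table,
\begin{equation}\label{eq:list}
\Pr[\text{the test passes at an unexplained point}]\le\delta.
\end{equation}
Suppose not, and replace $f$ by independent random values at the explained points. There are at most $|\F|^{(D+1)^M}$ polynomials of degree at most $D$. By Hoeffding's inequality and a union bound, we can fix the new values so that no such polynomial matches them at $\delta|\F|^M/4$ points. The test still passes with probability above $\delta$, so some polynomial agrees with the new function on a fraction $3\delta/4$ of the points. It then agrees with $f$ at $\delta|\F|^M/2$ unexplained points. So it belongs to $\mathcal L(f)$ and explains them, a contradiction. By averaging, \eqref{eq:list} holds for randomized tables too.

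\subsubsection*{Encoding an Assignment}
Index the variables by $\{0,1\}^h$, and write $y\in\F^M$ as $(y^1,y^2,y^3,b_1,b_2,b_3)$ with $y^i\in\F^h$. A Boolean $y$ stands for the clause ``variable $y^i$ equals $b_i$ for some $i$''. Add to $\psi$ the tautology $(i,i,i,0,1,1)$ for each variable $i$. Let $\chi$ be the multilinear extension of the indicator function of the clauses. Define
$$(L_jf)(y)=(1-y_j)\,f(y|_{y_j=0})+y_j\,f(y|_{y_j=1}).$$
Consider these identities for a polynomial map $\Pi=(H,G_0,\dots,G_M):\F^M\to\Sigma$, where $1\le j\le M$:
\begin{equation}\label{eq:id}
\begin{gathered}
H(y)=H(y^1,0),\qquad H=L_jH,\\
G_0(y)=\chi(y)\prod_{i=1}^3\bigl(H(y^i,0)-b_i\bigr),\qquad G_j=L_jG_{j-1},\qquad G_M=0.
\end{gathered}
\end{equation}
The first line says that $H$ is the multilinear extension of a function on $\{0,1\}^h$. This function determines every $G_j$. The last identity says that $G_0$ vanishes on $\{0,1\}^M$, that is, the function is Boolean and satisfies $\psi$. So the polynomial solutions of~\eqref{eq:id} correspond one-to-one to the satisfying assignments, and they have degree at most $2M$. Checking all the identities at one point $y$ uses the values of $\Pi$ at $2M+4$ points that depend only on $y$.

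\subsubsection*{The Construction}
Let $V$ consist of all $v=(y,i,z,z')$ with $y,z,z'\in\F^M$ and $i\in\{0,1\}^h$. Let $\Gamma_{y,i}:\F\to\F^M$ be a curve of degree below $3M$ that passes, at fixed parameters $t_1,t_2,\dots$, through the $2M+4$ points for $y$ and through $(i,0)$. Put
$$\xi_v(t,u,u')=\Gamma_{y,i}(t)+uz+u'z'.$$
A color is a pair $(v,\pi)$, where $\pi:\F^3\to\Sigma$ is a polynomial map of degree at most $D$. It is enabled if the values $\pi(t_j,0,0)$ satisfy~\eqref{eq:id} at $y$. It names the variable $i$, with value $1$ if the value it gives to $H(i,0)$ is $1$, and $0$ otherwise. The true colors of a solution $\Pi$ are $c_v=(v,\Pi\circ\xi_v)$.

Let $\Theta=\F\times\F'\times\F$, where $\F'$ is a set of $|\F|/2$ nonzero elements. For each $\theta\in\Theta$ and a random $v$, the point $\xi_v(\theta)$ is uniform. So the sets $I_x=\{(v,\theta):\xi_v(\theta)=x\}$ all have the same size, a power of two. Let $\Omega_x$ be a uniform $3$-wise independent family of functions $\Sigma\to I_x$, of the same size $2^{\poly(M)}$ for every $x$. Truncated quadratic polynomials over a large binary field give such a family. Set
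$$U=\{(x,\omega):x\in\F^M,\ \omega\in\Omega_x\},\qquad
A_{(v,\pi)}=\bigcup_{\theta\in\Theta}\{(\xi_v(\theta),\omega):\omega(\pi(\theta))=(v,\theta)\}.$$
Each of the $|\Theta|$ pieces has size $|\Omega_x|/|I_x|=K/|\Theta|$, so $|A_c|\le K$. All these objects have size $2^{\poly(h)}$.

\subsubsection*{Proof of (a)}
The element $(x,\omega)$ lies in exactly one piece of a true set, the one indexed by $\omega(\Pi(x))$. The index $i$ is uniform over $V$. Finally, $\chi$ and $\Pi$ have $2^{O(M)}$ coefficients and can be computed in time $2^{O(M)}$.

\subsubsection*{Proof of (b)}
Let $\Pi$ be the unique solution, let $\mathcal D$ be the given set of false colors, and let $n_v$ be the number of them with first component $v$. The mean of $n_v$ is $\lambda$. For $a\in\Sigma$, let $I_{x,a}$ be the set of $(v,\theta)\in I_x$ such that $\pi(\theta)=a$ for some $(v,\pi)\in\mathcal D$. Then $(x,\omega)\in A$ exactly when $\omega(a)\in I_{x,a}$ for some $a$. Put
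$$p_a(x)=|I_{x,a}|/|I_x|,\qquad \sigma(x)=\sum_ap_a(x),\qquad p(x)=\max_ap_a(x).$$
Then $\mathbb E\,\sigma\le\lambda$.

We claim that $\mathbb E\,p=O(1/M)$. Let $f(x)\in\Sigma$ attain the maximum. Then $\mathbb E\,p$ is the probability, over a random $(v,\theta)$, that some $(v,\pi)\in\mathcal D$ has $\pi(\theta)=f(\xi_v(\theta))$. The indices with $n_v>M$ contribute at most $1/M$. Split the colors at the other indices into $M$ classes, each with at most one color $(v,\pi_v)$ for each $v$. It suffices to bound the contribution of one class by $O(M^{-2})$.

For random $v,t,u$, the map $u'\mapsto\xi_v(t,u,u')$ traces a uniformly random line, except when $z'=0$. Each coordinate of $\pi_v(t,u,\cdot)$ thus gives a randomized line table, with the zero polynomial used where $\pi_v$ is undefined. Let $\mathcal L$ be the product of the lists of the $M+2$ coordinates of $f$, so that $|\mathcal L|=2^{O(M\log M)}$. By~\eqref{eq:list}, the class contributes at most
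$$(M+2)\delta+|\F|^{-M}+\sum_{Q\in\mathcal L}\Pr[\pi_v(\theta)=Q(\xi_v(\theta))].$$

Fix $Q\in\mathcal L$. If $\pi_v\ne Q\circ\xi_v$ as polynomials, they agree on at most a fraction $\poly(M)/|\F|$ of $\Theta$, by the Schwartz--Zippel lemma. If $Q=\Pi$, the equality $\pi_v=Q\circ\xi_v$ never holds, because the colors are false. If $Q\ne\Pi$, then by uniqueness $Q$ violates one of the identities~\eqref{eq:id} as a polynomial. It therefore satisfies them on at most a fraction $\poly(M)/|\F|$ of the points $y$. Since the colors are enabled, $\pi_v=Q\circ\xi_v$ is possible only for those $y$. Each term of the sum is thus at most $\poly(M)/|\F|$. As $|\F|=2^{M^2}$, the claim follows.

Now let $F(x)$ be the fraction of $\omega\in\Omega_x$ with $(x,\omega)\in A$. If $\sigma=\sigma(x)\le2$, then $3$-wise independence and the Bonferroni inequality give
$$F\le\sigma-\frac{\sigma^2-p\sigma}{2}+\frac{\sigma^3}{6}\le\sigma-\frac{\sigma^2}{6}+p\le\Bigl(1-\frac\lambda3\Bigr)\sigma+\frac{\lambda^2}{6}+p.$$
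The last bound also holds for $\sigma>2$, where it exceeds $1$. Averaging over $x$ gives $|A|/|U|\le\lambda-\lambda^2/6+O(1/M)$, which proves (b) for large $h$.

\subsubsection*{Proof of (c)}
Consider the piece of $A_{c_v}$ indexed by $\theta$, and let $x=\xi_v(\theta)$. On this piece $\omega(\Pi(x))=(v,\theta)$. So it is covered through the value $a=\Pi(x)$ only if some $(v,\pi)\in\mathcal D$ agrees with $\Pi\circ\xi_v$ at $\theta$. This happens for at most a fraction $2Dn_v/|\F|$ of the $\theta$. By pairwise independence, the other values $a$ cover at most a fraction $\bar\sigma(x)=\min\{1,\sigma(x)\}$ of the piece. Hence
$$\frac{|A\cap A_{c_v}|}{K}\le\frac{2Dn_v}{|\F|}+\mathbb E_\theta\,\bar\sigma(\xi_v(\theta)).$$

Over a random $v$, the first term has mean at most $2D/|\F|$. The second has mean at most $\lambda$ and variance at most $1/|\F|$. Indeed, two points $\xi_v(\theta)$ and $\xi_v(\tilde\theta)$ are independent unless the vectors $(u,u')$ of $\theta$ and $\tilde\theta$ are proportional, which happens for a fraction $1/|\F|$ of the pairs. By the inequalities of Markov and Chebyshev, the sum exceeds $\lambda+\eta$ with probability at most
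$$\frac{4D}{\eta|\F|}+\frac{4}{\eta^2|\F|}\le2^{-h^2}.$$
This completes the proof of Lemma~\ref{lem:sets}. \qed

\end{document}
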